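# A Barrier Function Method for Local Minimization of Edge-Concave Analytic Functions over a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the limits of local minimum points of an entropy-type barrier function as the barrier parameter tends to zero. By a theorem of Dang and Xu, such a limit is a local minimum point of the problem if the objective is a quadratic with negative diagonal, the feasible set is a box, and the gradient at the limit is nonzero. We prove the same conclusion, with no nondegeneracy assumption, for every real analytic function on a polytope that is concave along the edge directions or satisfies a weaker differential inequality along them. For this a linear term, chosen outside a set of measure zero, is added to the barrier term. The objective is not perturbed, and the limits are determined exactly. Edge-concave quadratics need no linear term, and for arbitrary quadratics we isolate the only possible obstruction. We also characterize the barrier kernels for which the conclusion holds for all negative-diagonal quadratics on boxes. Under the assumptions of the main theorem, the entropy barrier method with exact line searches and an added curvature step converges to a local minimum point.

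**Key words:** Nonconvex Optimization, Barrier Function, Entropy, Edge-Concave Function, Strict Complementarity, Local Minimum Point

## 1. Introduction

Minimizing a nonconvex function over a polytope is difficult even locally. For quadratic functions it is NP-hard to recognize a local minimum point (Murty and Kabadi, 1987) and to find one (Ahmadi and Zhang, 2022). The general theory of barrier methods provides only weak second-order necessary conditions at the limit; see Dvurechensky and Staudigl (2024). Gould and Toint (1999) showed that strict local minimum points of the logarithmic barrier function can converge to a point that is not a local minimum point, and Tseng and Ye (2002) gave related examples for other interior-point algorithms. Fischer et al. (2023) obtained strong second-order necessary conditions with a penalty method under additional assumptions. For a nonquadratic objective, even those conditions do not imply local minimality.

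The entropy barrier behaves better. Theorem 3 of Dang and Xu (2000) states that, for a quadratic with negative diagonal over a box, a limit of local minimum points of this barrier function is a local minimum point whenever the gradient there is nonzero. This is the closest earlier result known to us. Exponential convergence of *global* minimum points under entropic penalization was proved for linear programs by Cominetti and San Martín (1994) and for concave quadratic programs by Karumanchi et al. (2025). For the multilinear objectives that arise in potential games, degeneracy is usually removed by taking the payoffs to be generic (Kleinberg et al., 2009; Swenson et al., 2020). For arbitrary analytic objectives on a polytope, Anagnostides et al. (2026) proved that a regularized continuous-time dynamics converges to a first-order stationary point.

In this paper we obtain local minimality for a fixed and possibly degenerate objective. Theorem 1 treats every real analytic function on a polytope that satisfies the edge condition (2.2) below. This includes concave analytic functions on any polytope, and multilinear polynomials of any degree, as well as their ratios with positive denominator, on products of simplices. The barrier term is tilted by a linear function, and the conclusion holds for almost every tilt. The tilt disappears with the barrier parameter, so the limit solves the original problem locally. Only approximate second-order conditions are required of the iterates, although the objective may be degenerate to any order. Theorem 2 treats quadratics with an arbitrary Hessian and an arbitrary tilt, including zero. Theorem 3 shows that our hypothesis on the barrier kernel is necessary already in the setting of Dang and Xu.

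These results are proved in Section 2. Section 3 gives a method that generates the required iterates and proves its convergence. Section 4 contains applications and examples showing that the assumptions cannot be dropped. Section 5 closes with some remarks.

## 2. Barrier Function

We consider the problem
$$\min f(x)\quad\text{subject to}\quad x\in P=\{x\in R^n\mid s_j(x)=a_j^\top x-b_j\ge 0,\ j=1,\dots,m\}.\tag{2.1}$$
We assume that $P$ is bounded, that $P^\circ=\{x\mid s_j(x)>0\text{ for all }j\}$ is nonempty, and that $f$ is real analytic on an open set containing $P$. Equality constraints are handled by working in the affine hull.

An *edge direction* is the difference of two adjacent vertices of $P$. We say that $f$ satisfies the *edge condition* if, for some $K\ge0$,
$$u^\top\nabla^2f(x)u\le K\,|u^\top\nabla f(x)|\quad\text{for all }x\in P\text{ and all edge directions }u.\tag{2.2}$$
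When $K=0$, $f$ is called *edge-concave* (Tardella, 2004). A quadratic on a box is edge-concave exactly when its Hessian has nonpositive diagonal.

A *kernel* is a function $\phi\in C^2(0,\infty)$ with $\phi''>0$ and $\phi'(s)\to-\infty$ as $s\downarrow0$. We call it *slow* if
$$\lim_{s\downarrow0}\frac{s\phi''(s)}{\phi'(s)}=0.\tag{2.3}$$
The entropy kernel $s\ln s$ is slow, while $-\ln s$ is not. Except in Theorem 3, the kernel is assumed to be slow.

Put $\chi=-\phi'$. Integrating (2.3) gives $\ln\chi(s)=o(\ln(1/s))$, so
$$0<\chi(s)\le s^{-1/2}\quad\text{for small }s>0.\tag{2.4}$$
In particular, $\phi$ extends continuously to $0$. For a *tilt* $\xi\in R^n$ and $\beta>0$, define
$$p(x)=\sum_{j=1}^m\phi(s_j(x))-\xi^\top x,\qquad e(x,\beta)=f(x)+\beta p(x).$$
The function $p$ is continuous and strictly convex on $P$, and $\nabla^2p$ is positive definite on $P^\circ$. The barrier function of Dang and Xu is the case of a box, the entropy kernel and $\xi=0$.

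A point $x\in P^\circ$ is *$\beta$-admissible* if
$$\|\nabla_xe(x,\beta)\|\le\beta^2\quad\text{and}\quad\nabla^2f(x)+2\beta\nabla^2p(x)\succeq0.\tag{2.5}$$
A *barrier limit* is the limit of a convergent sequence of $\beta_k$-admissible points with $\beta_k\to0$.

For a nonempty face $\Phi$ of $P$, possibly $P$ itself, let $I$ be the set of $j$ such that $s_j$ vanishes on $\Phi$, and put
$$L=\{u\mid a_j^\top u=0,\ j\in I\},\qquad p_\Phi(x)=\sum_{j\notin I}\phi(s_j(x))-\xi^\top x.$$
Near each point of the relative interior $\operatorname{ri}\Phi$, the function $p_\Phi$ is $C^2$ and its Hessian is positive definite on $L$. The unique minimum point $v_\Phi$ of $p$ on $\Phi$ is the *center* of $\Phi$. It depends on $\xi$. Below, $C$ and $\kappa$ denote positive constants whose values may change.

**LEMMA 1.** *Every local minimum point of $e(\cdot,\beta)$ on $P$ lies in $P^\circ$ and is $\beta$-admissible. The norm of $\nabla p$ tends to infinity at the boundary of $P$. The center of $\Phi$ lies in $\operatorname{ri}\Phi$ and is the only point there at which $\nabla p_\Phi\perp L$.*

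*Proof.* Let $x$ be a boundary point and $y\in P^\circ$. If $s_j(x)=0$, then $a_j^\top(y-x)>0$. Hence $(y-x)^\top\nabla p(x')\to-\infty$ as $x'\to x$ in $P^\circ$. This proves the second statement and shows that $e$ decreases as one moves from $x$ toward $y$. Local minimum points are therefore interior, and the first- and second-order necessary conditions imply (2.5). The same argument within $\Phi$, together with strict convexity, proves the last statement. □

Let $\Gamma_1,\dots,\Gamma_N$ be the faces of $P$ that have $\Phi$ as a facet. A *ray* of $\Gamma_i$ is a vector $r_i\notin L$, parallel to $\Gamma_i$, with $a_j^\top r_i\ge0$ for all $j\in I$. Every vector parallel to $\Gamma_i$ and not in $L$ is a ray up to sign. Two rays of $\Gamma_i$ differ by a positive factor and an element of $L$.

Choose one ray for each $i$, and let $v\in\operatorname{ri}\Phi$. The tangent cone of $P$ at $v$ is generated by $L$ and the $r_i$. Hence each $x\in P$ has a representation
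$$x=v+z+\sum_it_ir_i,\quad z\in L,\ t_i\ge0,\qquad s_j(x)=\sum_it_i\,a_j^\top r_i\quad(j\in I).\tag{2.6}$$
For each $i$, some $a_j^\top r_i$ with $j\in I$ is positive. Thus, in every such representation, $\sum_it_i\le C\sum_{j\in I}s_j(x)$ and $\|z\|+\sum_it_i\le C\|x-v\|$.

Put $g_i=r_i^\top\nabla f(v)$. We call $v$ *strictly complementary* if $\nabla f(v)\perp L$ and all $g_i>0$. Equivalently, $\Phi$ is the set of minimum points of $\nabla f(v)^\top x$ on $P$. A face is *stable* if $f$ is constant on it and its center is strictly complementary.

**LEMMA 2.** *If $v\in\operatorname{ri}\Phi$ is strictly complementary and minimizes $f$ on $\Phi$, then $v$ is a local minimum point of (2.1), and a strict one when $v$ is a vertex. If $v$ is the center of a stable face, then for small $\beta$ there are local minimum points $x(\beta)$ of $e(\cdot,\beta)$ with $x(\beta)\to v$ as $\beta\downarrow0$.*

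*Proof.* Let $V$ be the intersection of $P$ with a small closed ball about $v$. For $x\in V$ we have $v+z\in\Phi$, and continuity of $\nabla f$ gives
$$f(x)\ge f(v+z)+\tfrac12\sum_ig_it_i\ge f(v)+\tfrac12\sum_ig_it_i .$$
This proves the first statement. It also shows that the minimum points of $f$ on $V$ lie in $\Phi$.

Now let $v=v_\Phi$, and let $x(\beta)$ minimize $e(\cdot,\beta)$ on $V$. Comparison with $v$ gives $p(x(\beta))\le p(v)$ and $f(x(\beta))\to f(v)$. Any limit point $y$ of $x(\beta)$ therefore satisfies $y\in\Phi$ and $p(y)\le p(v)$, so $y=v$. For small $\beta$ the point $x(\beta)$ is interior to the ball, and hence is a local minimum point on $P$. □

For the next two lemmas, let $x^k\to v\in\operatorname{ri}\Phi$, where $x^k$ is $\beta_k$-admissible and $\beta_k\to0$. We fix a representation (2.6) of each $x^k$ and suppress the index $k$. All asymptotic symbols refer to $k\to\infty$. For large $k$ define
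$$\Lambda_i=\sum_{j\in I}\chi(s_j(x))\,a_j^\top r_i,\qquad \nu_i=\big(\Lambda_i+r_i^\top\nabla^2p(x)r_i\big)^{1/2}.$$
Then $\Lambda_i\to\infty$, so we may assume $\nu_i\ge1$.

Give each fixed $u\in L$ the weight $\nu(u)=1$, and give $r_i$ the weight $\nu(r_i)=\nu_i$. Call such a vector *flat* if it satisfies the inequality in (2.2) at every $x^k$, with $K$ independent of $k$.

**LEMMA 3.** *The following statements hold.*

*(a) For fixed $u\in L$ and every $i$,*
$$u^\top\nabla f(x)=-\beta u^\top\nabla p_\Phi(x)+O(\beta^2),\qquad r_i^\top\nabla f(x)=\beta\Lambda_i+O(\beta).$$
*In particular, $\nabla f(v)\perp L$ and $g_i\ge0$.*

*(b) $t_i\nu_i^2=o(\Lambda_i)$ and $t_i\nu_i\to0$.*

*(c) If $g_i>0$, then $t_i=O(\beta^2)$.*

*(d) If $u$ and $w$ are flat, then $u^\top\nabla^2f(x)w=O(\beta\nu(u)\nu(w))$.*

*Proof.* (a) We have $\nabla p=\nabla p_\Phi-\sum_{j\in I}\chi(s_j)a_j$, and $\nabla p_\Phi$ is bounded near $v$. Substitute this in the first condition of (2.5).

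(b) By (2.6), $t_ia_j^\top r_i\le s_j$ for $j\in I$. Using (2.3) and $t_i\to0$, we obtain
$$t_i\nu_i^2\le t_i\Lambda_i+\sum_{j\in I}s_j\phi''(s_j)\,a_j^\top r_i+O(1)=o(\Lambda_i).$$
Consequently, for large $k$,
$$(t_i\nu_i)^2\le t_i\Lambda_i\le\sum_{j\in I}s_j\chi(s_j),$$
which tends to zero by (2.4).

(c) By (a), $\beta\Lambda_i\to g_i>0$. Hence some $j\in I$ with $a_j^\top r_i>0$ has $\chi(s_j)\ge\kappa/\beta$. By (2.4), $s_j=O(\beta^2)$, and $t_i\le s_j/(a_j^\top r_i)$.

(d) Put $H=\nabla^2f(x)+2\beta\nabla^2p(x)$. For flat $u$, the definition of the weights and (a) give
$$u^\top\nabla^2p(x)u=O(\nu(u)^2),\qquad |u^\top\nabla f(x)|=O(\beta\nu(u)^2).$$
Therefore $0\le u^\top Hu\le C\beta\nu(u)^2$, and likewise for $w$. Apply the Cauchy–Schwarz inequality to the positive semidefinite matrices $H$ and $2\beta\nabla^2p(x)$, and subtract. □

Part (d) quantifies the fact that a semidefinite matrix with zero diagonal vanishes. A related observation underlies the weakly stable equilibria of Kleinberg et al. (2009).

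Now put
$$D=\{i\mid g_i=0\},\qquad \omega=\sum_{i\in D}t_i\nu_i .$$

**LEMMA 4.** *Suppose that*
$$r_i^\top\nabla f(x)=O\big(\beta(1+\nu_i\omega)\big)\quad\text{for every }i\in D.\tag{2.7}$$
*Then $D$ is empty, so $v$ is strictly complementary.*

*Proof.* Suppose $D\ne\emptyset$. Along a subsequence, one fixed $i\in D$ maximizes $t_i\nu_i$ over $D$. Then $\nu_i\omega\le Nt_i\nu_i^2=o(\Lambda_i)$ by Lemma 3(b). Lemma 3(a) and (2.7) give $\Lambda_i=O(1)+o(\Lambda_i)$, which contradicts $\Lambda_i\to\infty$. □

To verify (2.7) we must bound first derivatives of $f$ by second derivatives. We use an inequality of a type that is classical in singularity theory (Bochnak and Łojasiewicz, 1971; Teissier, 1973), and include a proof of the version with parameters that we need.

The proof rests on Hironaka's (1964) resolution theorem, in the form stated by Atiyah (1970). *Let $F\not\equiv0$ be real analytic near a point. Then there are an open neighborhood $U$ of the point, an analytic manifold $M$ and a proper analytic map $\pi:M\to U$ such that $\pi$ is an isomorphism over $\{F\ne0\}$ and, near each point of $M$, the function $F\circ\pi$ is a monomial in suitable local coordinates times a nonvanishing analytic function.* The map $\pi$ is onto, since its image is closed and dense.

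**LEMMA 5.** *Let $Y\subset R^a$ be open, and let $\psi(y,t)$ be real analytic on an open subset of $R^a\times R^N$ containing $Y\times\{0\}$. There is a set $Z\subset Y$ of measure zero, empty if $a=0$, with the following property. If $y^0\in Y\setminus Z$ and $\psi(y^0,0)=0$, then on some neighborhood of $(y^0,0)$,*
$$|\psi(y,t)|\le C\sum_{i=1}^N\Big|t_i\frac{\partial\psi}{\partial t_i}(y,t)\Big|.\tag{2.8}$$

*Proof.* By taking a countable cover, it suffices to work near one point of $Y\times\{0\}$. We may assume $\psi\not\equiv0$ there.

Resolve $F=\psi t_1\cdots t_N$. By unique factorization of analytic germs, each of $\psi\circ\pi$ and $t_i\circ\pi$ is locally a monomial times a nonvanishing function, in the same coordinates $w$. Cover $M$ by countably many charts with this property. For each chart and each set $E$ of coordinate indices, take the critical values of $y\circ\pi$ restricted to $\{w_l=0,\ l\in E\}$. Let $Z$ be the union of all these sets. It has measure zero by Sard's theorem, and it is empty if $a=0$.

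Let $y^0\notin Z$ and $\psi(y^0,0)=0$. If (2.8) fails, there are points $(y^k,t^k)\to(y^0,0)$ at which
$$|\psi|>k\sum_i|t_i\,\partial\psi/\partial t_i|.$$
Since $\pi$ is proper and onto, a subsequence lifts to a sequence converging to some $q\in M$ over $(y^0,0)$. Take one of our charts containing $q$, and put $E=\{l\mid w_l(q)=0\}$. Since $y^0\notin Z$, the functions $w_l$, $l\in E$, and the components of $y\circ\pi$ have independent differentials at $q$. Complete them to a new coordinate system near $q$.

Because $\psi(\pi(q))=0$, some $w_l$ with $l\in E$ occurs in $\psi\circ\pi$ with an exponent $\alpha\ge1$. Let $X=w_l\,\partial/\partial w_l$ in the new coordinates. The monomial forms give, as one approaches $q$,
$$X(y\circ\pi)=0,\qquad X(\psi\circ\pi)=(\alpha+o(1))\,\psi\circ\pi,\qquad |X(t_i\circ\pi)|\le C|t_i\circ\pi|.$$
The chain rule now yields $(\alpha+o(1))|\psi|\le C\sum_i|t_i\,\partial\psi/\partial t_i|$ along the subsequence. This contradicts the choice of $(y^k,t^k)$. □

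**THEOREM 1.** *Let $\phi$ be slow, and let $f$ be real analytic and satisfy the edge condition (2.2).*

*(i) For every $\xi$, each barrier limit is the center of a face. A barrier limit that is a vertex is a strictly complementary, strict local minimum point of (2.1).*

*(ii) There is a set $\Xi\subset R^n$ of measure zero such that, for $\xi\notin\Xi$, the barrier limits are exactly the centers of the stable faces.*

*In particular, let $\xi\notin\Xi$, let $\beta_k\to0$, and let $x^k$ be any local minimum point of $e(\cdot,\beta_k)$. Then every limit point of $x^k$ is a strictly complementary local minimum point of (2.1).*

*Proof.* The edge directions of a face span the subspace parallel to it. Hence for each face $\Phi$ we can fix a basis $u_1,\dots,u_a$ of $L$ and rays $r_1,\dots,r_N$ that are all edge directions. By (2.2), these vectors are flat along every sequence.

*1. Every barrier limit is a center.* Let $v\in\operatorname{ri}\Phi$ be a barrier limit, and write $z=\sum_l\zeta_lu_l$ in (2.6). For a basis vector $u$ of $L$, the function
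$$(\zeta,t)\mapsto u^\top\nabla f\Big(v+\sum_l\zeta_lu_l+\sum_it_ir_i\Big)$$
vanishes at the origin by Lemma 3(a). Apply Lemma 5 with no parameters, so that all of $(\zeta,t)$ plays the role of $t$. This gives
$$|u^\top\nabla f(x)|\le C\sum_l|\zeta_l|\,|u^\top\nabla^2f(x)u_l|+C\sum_it_i\,|u^\top\nabla^2f(x)r_i|.$$
By Lemma 3(d) and (b), the right side is $O(\beta)(\|z\|+\sum_it_i\nu_i)=o(\beta)$. Lemma 3(a) then gives $u^\top\nabla p_\Phi(v)=0$. Hence $v=v_\Phi$ by Lemma 1.

*2. The exceptional set.* For each face $\Phi$, apply Lemma 5 with $Y=\operatorname{ri}\Phi$ to the functions
$$\psi_w(y,t)=w^\top\nabla f\Big(y+\sum_it_ir_i\Big),\qquad w\in\{u_1,\dots,u_a,r_1,\dots,r_N\}.$$
Let $Z_\Phi$ be the union of the resulting null sets. It does not depend on $\xi$, and it is empty when $\Phi$ is a vertex.

Let $\Pi$ be the orthogonal projection onto $L$, and put $G(y)=\Pi\sum_{j\notin I}\phi'(s_j(y))a_j$. By Lemma 1, $v_\Phi=y$ if and only if $\Pi\xi=G(y)$. The map $G:\operatorname{ri}\Phi\to L$ is $C^1$, and its domain and target have the same dimension. So $G(Z_\Phi)$ has measure zero in $L$. Therefore
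$$\Xi=\{\xi\mid v_\Phi\in Z_\Phi\text{ for some face }\Phi\}$$
has measure zero in $R^n$.

*3. Stability.* Let $v=v_\Phi$ be a barrier limit with $v\notin Z_\Phi$. This holds when $\xi\notin\Xi$, and also for every $\xi$ when $v$ is a vertex.

Since $\psi_{u_l}(v,0)=0$, inequality (2.8) at $t=0$ shows that $u_l^\top\nabla f(y)=0$ for all $y\in\Phi$ near $v$. Thus $f$ is constant on $\Phi$ near $v$, and by analyticity on all of $\Phi$.

For $i\in D$ we have $\psi_{r_i}(v,0)=0$. Applying (2.8) at $(v+z,t)$ gives
$$|r_i^\top\nabla f(x)|\le C\sum_lt_l\,|r_i^\top\nabla^2f(x)r_l|.$$
The terms with $l\in D$ contribute $O(\beta\nu_i\omega)$ by Lemma 3(d). The other terms contribute $O(\beta^2)$ by Lemma 3(c). So (2.7) holds, and $v$ is strictly complementary by Lemma 4. Hence $\Phi$ is stable.

By Lemmas 1 and 2, the center of every stable face is both a local minimum point and a barrier limit. All the assertions follow. □

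The set $\Xi$ does not depend on the sequence $\beta_k$ or on which local minimum points are selected. For quadratic objectives we can say more: the next theorem needs neither the edge condition nor a generic tilt.

**THEOREM 2.** *Let $\phi$ be slow, let $\xi$ be arbitrary, and let $f(x)=\frac12x^\top Qx+c^\top x$ with $Q$ any symmetric matrix. Let $v\in\operatorname{ri}\Phi$ be a barrier limit. Then $Q$ is positive semidefinite on $L$, $v$ minimizes $f$ on $\Phi$, and exactly one of the following holds.*

*(A) The point $v$ is a strictly complementary local minimum point of (2.1).*

*(B) Some face $\Gamma$ having $\Phi$ as a facet is orthogonal to $\nabla f(v)$, and $r^\top Qr>0$ for every ray $r$ of $\Gamma$.*

*Proof.* On $L$ the form $\nabla^2p(x)$ stays bounded, so (2.5) shows that $Q$ is positive semidefinite on $L$. Since $\nabla f(v)\perp L$, the point $v$ minimizes $f$ on $\Phi$. Clearly (A) and (B) exclude each other. Assume that (B) fails. By Lemmas 2 and 4, it suffices to verify (2.7).

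Write $L=L_0\oplus L_+$, where $L_0$ is the null space of the form $Q$ restricted to $L$. Then $Q$ is positive definite on $L_+$. For $i\in D$, choose the ray $r_i$ so that $r_i^\top Qr_i\le0$. Next subtract from every ray the vector of $L_+$ that makes it $Q$-orthogonal to $L_+$. This does not increase $r_i^\top Qr_i$. Hence the rays with $i\in D$ and all vectors of $L_0$ are flat. Write $z=z_0+z_+$ in (2.6).

For $u\in L_+$ we have $u^\top Qz_+=u^\top\nabla f(x)=O(\beta)$. Thus $z_+=O(\beta)$. Since also $\sum_it_i\le\omega+O(\beta^2)$,
$$x=v+z_0+O(\omega+\beta).\tag{2.9}$$

For $u\in L_0$, Lemma 3(c) and (d) give
$$u^\top\nabla f(x)=\sum_it_iu^\top Qr_i=O(\beta\omega+\beta^2).$$
By Lemma 3(a), $u^\top\nabla p_\Phi(x)=O(\omega+\beta)$, uniformly over unit vectors $u\in L_0$. Since $\omega\to0$, it follows that $\nabla p_\Phi(v)\perp L_0$. Together with (2.9) and local strong convexity on $L$, this yields
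$$\kappa\|z_0\|^2\le z_0^\top\big(\nabla p_\Phi(v+z_0)-\nabla p_\Phi(v)\big)\le C\|z_0\|(\omega+\beta).$$
So $z_0=O(\omega+\beta)$.

Finally, for $i\in D$,
$$r_i^\top\nabla f(x)=r_i^\top Qz_0+\sum_lt_l\,r_i^\top Qr_l .$$
The sum is $O(\beta\nu_i\omega+\beta^2)$ by Lemma 3(c) and (d). By Lemma 3(d) and the trivial bound,
$$|r_i^\top Qz_0|\le C\min\{1,\beta\nu_i\}(\omega+\beta)\le C(\beta\nu_i\omega+\beta).$$
This proves (2.7). □

**COROLLARY 1.** *If $\phi$ is slow and $f$ is an edge-concave quadratic, then Theorem 1(ii) holds with $\Xi=\emptyset$.*

*Proof.* Each $\Gamma$ has a ray that is an edge direction, so (B) is impossible. The form $Q$ is positive semidefinite on $L$ and nonpositive on a basis of $L$, so it vanishes on $L$. Hence $f$ is constant on $\Phi$. By Theorem 1(i), $v=v_\Phi$, so $\Phi$ is stable. The converse is Lemma 2. □

For a box and a negative diagonal, only vertices can be stable. The corollary therefore contains Theorem 3 of Dang and Xu (2000), without the assumption $Qv+c\ne0$. It also shows that *every* component of $Qv+c$ is nonzero. This fact justifies the last step of their proof, which infers local minimality from $(x-v)^\top(Qv+c)>0$ for interior $x$. That inequality alone would not suffice, as $x_1-x_2^2$ at the origin of $[0,1]^2$ shows.

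We next show that (2.3) is exactly the property of the entropy that matters. The construction is in the spirit of the example of Gould and Toint (1999) for the logarithm.

**THEOREM 3.** *Let $\phi$ be any kernel and $\xi=0$. The following statements are equivalent.*

*(i) The kernel $\phi$ is slow.*

*(ii) For every $n$ and every quadratic with negative diagonal on $[0,1]^n$, each limit of interior local minimum points of $e(\cdot,\beta_k)$, with $\beta_k\to0$, is a local minimum point of (2.1).*

*Proof.* Corollary 1 shows that (i) implies (ii).

If (i) fails, there are $\epsilon>0$ and $\tau_k\downarrow0$ with $\tau_k\phi''(\tau_k)\ge\epsilon\chi(\tau_k)$. Choose $n>2+4/\epsilon$ and put
$$f(x)=\tfrac12\Big(\sum_ix_i\Big)^2-\sum_ix_i^2,\qquad x^k=(\tau_k,\dots,\tau_k)^\top,\qquad \beta_k=\frac{(n-2)\tau_k}{\chi(\tau_k)+\phi'(1-\tau_k)}.$$
The Hessian of $f$ has diagonal entries $-1$ and least eigenvalue $-2$. For large $k$ the denominator of $\beta_k$ lies between $\chi(\tau_k)/2$ and $2\chi(\tau_k)$. Hence $0<\beta_k\to0$. Moreover, $\nabla_xe(x^k,\beta_k)=0$, and the least eigenvalue of $\nabla_x^2e(x^k,\beta_k)$ is at least
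$$-2+\beta_k\phi''(\tau_k)\ge-2+(n-2)\epsilon/2>0.$$
So the $x^k$ are strict local minimum points. Their limit $0$ is not a local minimum point, because $f(\tau,0,\dots,0)=-\tau^2/2$. □

## 3. The Method

The theorem of Dang and Xu assumes that local minimum points of the barrier function are available, while their iteration is shown only to approach stationary points. Since (2.5) suffices for our theorems, a finite procedure closes this gap.

For fixed $\beta$, let $d(x)$ be the minimum point of $\nabla f(x)^\top y+\beta p(y)$ over $y\in P$. It is unique and depends continuously on $x\in P$. By Lemma 1 it lies in $P^\circ$ and satisfies
$$\nabla f(x)+\beta\nabla p(d(x))=0.\tag{3.1}$$
For the entropy kernel on a box with $\xi=0$, the vector $d(x)-x$ is the search direction of Dang and Xu. We combine it with a standard negative curvature step.

**Step 0:** Draw $\xi$ from a distribution with a density. If $f$ is an edge-concave quadratic, any $\xi$ may be used. Choose $x\in P^\circ$, $\beta_1>0$ and $\theta\in(0,1)$. Set $q=1$.

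**Step 1:** Set $\beta=\beta_q$. While $\|\nabla_xe(x,\beta)\|>\beta^2$, replace $x$ by a minimum point of $e(\cdot,\beta)$ on the segment from $x$ to $d(x)$.

**Step 2:** If some unit vector $u$ satisfies $u^\top(\nabla^2f(x)+2\beta\nabla^2p(x))u<0$, replace $x$ by a minimum point of $e(\cdot,\beta)$ on $\{x+\mu u\mid\mu\in R\}\cap P$ and return to Step 1.

**Step 3:** Set $x^q=x$ and $\beta_{q+1}=\theta\beta_q$. Increase $q$ by one and return to Step 1.

**LEMMA 6.** *Each $x^q$ is produced after finitely many line searches and is $\beta_q$-admissible.*

*Proof.* Fix $\beta$. The iterates remain in $P^\circ$ by the proof of Lemma 1. The value of $e$ never increases and is bounded below.

Step 2 is entered only on the set $\{x\in P^\circ\mid\|\nabla_xe\|\le\beta^2\}$, which is compact by Lemma 1. If that step moves, then
$$u^\top\nabla^2_xe(x,\beta)u\le-\beta u^\top\nabla^2p(x)u\le-\kappa.$$
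By uniform continuity of the Hessian near this compact set, there is a fixed $\tau>0$ such that one of $x\pm\tau u$ lowers $e$ by at least $\kappa\tau^2/4$. Hence Step 2 moves only finitely often.

During one execution of Step 1, the iterates stay in the convex hull of the starting point and $d(P)$. This hull is a compact subset of $P^\circ$. By (3.1),
$$\nabla_xe(x,\beta)=\beta\big(\nabla p(x)-\nabla p(d(x))\big).$$
Strict convexity of $p$ therefore makes $d(x)-x$ a descent direction whenever $\nabla_xe\ne0$. The decrease achieved by the line search is continuous in $x$, so it has a positive lower bound on the part of the hull where $\|\nabla_xe\|\ge\beta^2$. Thus Step 1 ends. On reaching Step 3, both conditions in (2.5) hold. □

**THEOREM 4.** *Let $\phi(s)=s\ln s$. Suppose that $f$ is real analytic, satisfies (2.2), and $\xi\notin\Xi$; or that $f$ is an edge-concave quadratic and $\xi$ is arbitrary.*

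*(i) For all small $\beta$, the function $e(\cdot,\beta)$ has exactly one local minimum point for each stable face, and no others. This point is within $\exp(-\kappa/\beta)$ of the center of the face, with $\kappa>0$ independent of $\beta$.*

*(ii) The whole sequence $x^q$ converges to the center of a stable face, and hence to a local minimum point of (2.1).*

*Proof.* Fix a stable face $\Phi$ with center $v$, and put $\sigma(x)=\sum_{j\in I}s_j(x)$. Let $V$ be the intersection of $P$ with a closed ball about $v$. Take the ball so small that, for $x\in V$, we have $v+z\in\Phi$, $r_i^\top\nabla f(x)\ge g_i/2$, and $s_j(x)\ge\kappa$ for $j\notin I$. We also require the sets $V$ of different stable faces to be disjoint.

Since $f$ is constant on $\Phi$ and $\|x-(v+z)\|\le C\sigma(x)$,
$$|u^\top\nabla f(x)|\le C\sigma(x)\|u\|,\qquad|u^\top\nabla^2f(x)u|\le C\sigma(x)\|u\|^2\qquad(x\in V,\ u\in L).\tag{3.2}$$
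Let $W_\beta$ be the convex set $\{x\in V\cap P^\circ\mid\sigma(x)\le\beta^3\}$. We prove three facts for small $\beta$.

*1. The Hessian of $e(\cdot,\beta)$ is positive definite on $W_\beta$.* Write $u=u'+u''$ with $u'\in L$ and $u''\perp L$. From $\phi''(s)=1/s$ and (3.2),
$$u^\top\nabla_x^2e\,u\ge\kappa\big(\beta\|u'\|^2+\beta^{-2}\|u''\|^2\big)-C\big(\beta^3\|u'\|^2+\|u'\|\|u''\|+\|u''\|^2\big).$$
The claim follows from $2\|u'\|\|u''\|\le\beta^{3/2}\|u'\|^2+\beta^{-3/2}\|u''\|^2$.

*2. If $x\in V$, $y\in V\cap P^\circ$ and $\|\nabla f(x)+\beta\nabla p(y)\|\le\beta^2$, then $\sigma(y)\le\exp(-\kappa/\beta)$.* Taking the inner product with $r_i$ gives
$$\beta\sum_{j\in I}\chi(s_j(y))\,a_j^\top r_i\ge g_i/4.$$
Since $\chi(s)=-1-\ln s$, some $j\in I$ with $a_j^\top r_i>0$ has $s_j(y)\le\exp(-\kappa/\beta)$. So every coefficient $t_i$ of $y$ in (2.6) is at most $C\exp(-\kappa/\beta)$. The claim follows after decreasing $\kappa$.

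*3. The map $d$ sends $W_\beta$ into itself.* Let $x\in W_\beta$, and represent $y=d(x)$ as in (2.6). Comparing $y$ with $v$ in the definition of $d$, and using (3.2), we get
$$\tfrac12\sum_ig_it_i+\beta\big(p(y)-p(v)\big)\le C\beta^3.$$
Thus $t_i=O(\beta)$ and $p(y)\le p(v)+C\beta^2$. As $v$ is the unique minimum point of $p$ on $\Phi$, it follows that $y\to v$ as $\beta\to0$, uniformly in $x$. So $y\in V$, and fact 2 together with (3.1) gives $y\in W_\beta$.

By Theorem 1 or Corollary 1, and compactness of $P$, every $\beta$-admissible point lies in one of the sets $V$ when $\beta$ is small. By fact 2 it then lies in the corresponding $W_\beta$. That set contains at most one stationary point by fact 1, and at least one local minimum point by Lemma 2. At this point, (3.2) gives $u^\top\nabla p_\Phi(x)=O(\sigma(x)/\beta)$ for unit $u\in L$. Local strong convexity of $p_\Phi$ on $L$ gives $z=O(\sigma(x)/\beta)$. Fact 2 now proves (i).

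For large $q$, the point $x^q$ lies in some $V$ and satisfies $\sigma(x^q)\le\exp(-\kappa/\beta_q)\le\beta_{q+1}^3$. Hence $x^q\in W_{\beta_{q+1}}$. At the next stage, Step 1 stays in this set by fact 3, and Step 2 does not move by fact 1. So $x^{q+1}$ lies in the same $V$. By induction the sequence remains there. The only barrier limit in $V$ is $v$, which proves (ii). □

Thus, for an analytic objective satisfying the edge condition, the method with the entropy kernel converges to a local minimum point with probability one, from every starting point.

## 4. Examples

We use the entropy kernel throughout this section. The first two examples are applications.

**EXAMPLE 1.** Let $P$ be a product of simplices. An edge direction changes only one factor, so every multilinear function is edge-concave.

In particular, Theorems 1 and 4 apply when $-f$ is the potential of a finite potential game, with any number of players and any ties among the payoffs. Up to a constant, $p$ is the relative entropy with respect to a product prior determined by $\xi$. The center of a face is that prior conditioned on the supports. Hence, for almost every prior, each barrier limit is a local maximum point of the potential. The potential is constant on the product of its supports, and every unused strategy is strictly worse than those used.

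The edge condition also covers $f=g/h$, where $g$ and $h$ are analytic, $g$ is edge-concave, and $h$ is positive and affine along edge directions. Indeed, differentiating $g=fh$ twice along an edge direction gives $f''h+2f'h'\le0$, so $f''\le2|h'||f'|/h$.

For instance, consider the discounted payoff of stationary strategies in a finite stochastic game with a common payoff. An edge direction changes one row of the linear system defining the payoff, and changes it affinely. By Cramer's rule, the payoff and its negative are ratios of the above kind.

**EXAMPLE 2.** Let $A$ be the adjacency matrix of a graph, and minimize $-\frac12x^\top Ax$ over the unit simplex (Motzkin and Straus, 1965). This function is not edge-concave if the graph has an edge, but Theorem 2 applies.

Suppose that a face $\Gamma$, obtained by adding a node $j$ to the support of $v$, is orthogonal to $\nabla f(v)$. Then $(Av)_j=v^\top Av<1$. So $j$ is not adjacent to some node $i$ in the support. The vector $r$ with $r_j=1$, $r_i=-1$ and all other entries zero is a ray of $\Gamma$, and $r^\top Ar=0$. Thus (B) never occurs. For every graph and every $\xi$, all barrier limits are strictly complementary local minimum points.

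The remaining examples show that none of the three assumptions of Theorem 1(ii) on $\xi$ and $f$ can be omitted.

**EXAMPLE 3** (the exceptional tilts). Let $f(x)=\prod_{i=1}^3(x_i-\frac12)$ on $[0,1]^3$, and let $\xi=0$. At the midpoint of the cube, $\nabla f$, $\nabla^2f$ and $\nabla p$ all vanish. The midpoint is therefore a strict local minimum point of $e(\cdot,\beta)$ for every $\beta>0$. It is not a local minimum point of $f$. So Corollary 1 does not extend to degree three.

**EXAMPLE 4** (analyticity). On $[0,1]$, put $h=x-\frac12$ and define a concave $C^\infty$ function by
$$f''(x)=-\exp(-h^{-2})\sin^2(1/h),\qquad f''(\tfrac12)=f'(\tfrac12)=0.$$
Then $f'$ has the sign of $-h$, so $\frac12$ is a strict maximum point. Also $p'(\frac12)=-\xi$.

If $\xi=0$, the point $\frac12$ is a strict local minimum point of every $e(\cdot,\beta)$. If $\xi\ne0$, take
$$x^k=\frac12-\frac{\operatorname{sign}\xi}{k\pi},\qquad\beta_k=-\frac{f'(x^k)}{p'(x^k)}.$$
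For large $k$ we have $0<\beta_k\to0$, and $x^k$ is stationary with $f''(x^k)=0$. Hence $x^k$ is a strict local minimum point of $e(\cdot,\beta_k)$. The conclusion of Theorem 1 thus fails for every tilt.

**EXAMPLE 5** (the edge condition). Let $f(x)=\frac12x_1^2+2x_1x_2-\frac12x_2^2$ on $[0,1]^2$, with $\xi$ arbitrary. Put $\lambda=\beta\ln(1/\beta)$, and minimize $e(\cdot,\beta)$ on the rectangle $[\frac34\lambda,\frac54\lambda]\times[0,\beta]$.

On this rectangle $\partial e/\partial x_1=x_1-\lambda+o(\lambda)$, which is negative on the left side and positive on the right side for small $\beta$. On the top side, $\partial e/\partial x_2\ge\lambda/2-O(\beta)>0$. Toward the bottom side, $\partial e/\partial x_2\to-\infty$. The minimum is therefore attained in the interior, at a local minimum point of $e(\cdot,\beta)$.

These points tend to the origin, which is not a local minimum point of $f$. So a single positive diagonal entry can produce a false limit for every tilt, and alternative (B) of Theorem 2 does occur.

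## 5. Conclusions

We have extended the local optimality theorem of Dang and Xu from negative-diagonal quadratics on a box to all real analytic functions on a polytope that satisfy the edge condition, for almost every tilt of the barrier term. The limits are exactly the centers of the stable faces. For edge-concave quadratics every tilt is allowed, and for other quadratics a false limit can arise only through alternative (B) of Theorem 2. Condition (2.3) characterizes the kernels that work in the original setting, and it explains why the entropy succeeds there while the logarithm fails. The results are local and asymptotic: we claim neither global optimality nor a bound on the total number of iterations.
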